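# Privacy Amplification by Commutativity: Tight Guarantees for "Draw and Discard" Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a server whose updates rarely conflict amplifies local privacy almost as well as a shuffler. Clients arrive in a fixed public order and apply adaptive $\epsilon_0$-locally private updates at random addresses of a shared state. If two updates conflict with probability at most $p$, then snapshots taken at least $1/p$ updates apart have privacy loss of order $\sqrt p$ for every client, including the most recent one. No convexity or bound on the dimension is needed. For "Draw and Discard" learning with $k$ model instances, this raises the known amplification factor against an internal adversary from about 2 to order $\sqrt k$. We prove that the leading term is optimal in all parameters, determine how the protection grows as an update ages, and show where the analogy with shuffling fails.

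## I. Introduction

In this work, we ask how much privacy a server gains from being built to scale.

The question comes from the "Draw and Discard" framework (DDML) of Pihur et al. [1]. To avoid contention, a DDML server stores $k$ instances of a model. Each client privately updates a random instance, and the result overwrites a random instance. Against an adversary who sees the instances just after an update, [1] derives an expected amplification factor of $2k/(k-1)$. Its authors suggest that uncertainty about the pre-image should give more, and they note a resemblance to shuffling. Both points are left open.

Shuffling theorems do not settle them. Nothing in DDML permutes the clients, and each client's message depends on earlier messages. We find the source of amplification elsewhere: most pairs of updates *commute*, so the state does not record their order. We prove:

1. *A general amplification theorem.* Conflict probability $p$ gives the guarantee of a shuffler with $1/p$ users, up to a factor $O(\sqrt{1+\epsilon_0})$ and a lower-order term (Theorem 1). That factor is necessary (Theorem 4).
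2. *The privacy of DDML at every age.* Suppose an update lies between two snapshots $g$ updates apart and is $a$ updates old at the second. For fixed $\epsilon_0$, its worst-case privacy loss is $\min\{g,\,k+a,\,k^2\}^{-1/2}$, up to logarithmic factors (Theorems 2 and 3).
3. *A separation from shuffling.* For large fixed $\epsilon_0$, the worst-case $\delta$ at $\epsilon=1$ is $\exp(-k^{\Theta(1/\epsilon_0)})$. A shuffler with $k$ users achieves $\exp(-\Omega(k))$ (Theorem 5).

Section II covers related work and Section III defines the model. Section IV proves the guarantees and Section V gives matching attacks. Sections VI and VII discuss applications and limitations.

## II. Related Work

Distributions $P,Q$ are $(\epsilon,\delta)$-*indistinguishable* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. Differential privacy [2] requires this of the outputs on inputs that differ in one client's data. Throughout, $\epsilon_0>0$, $0<\delta<1$, and

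$$B=e^{\epsilon_0},\qquad \tau=\frac{B-1}{B+1},\qquad L=\ln\frac{40}{\delta}.$$

The letters $C,c$ denote positive absolute constants that may change from line to line.

**Amplification by Shuffling:** After [3]–[5], Feldman, McMillan and Talwar [6] proved the optimal bound $O(\tau\sqrt{BL/n})$ for $n\ge CBL$ uniformly permuted clients. We use their idea of treating other clients as clones of the target, and the swapping idea of [3]. Approximate shufflers [7]–[9] permute messages that have already been computed. Random check-ins [10] and random allocation [11] allow adaptivity, but randomize the time at which a client participates. Here that time is known to the adversary.

**Amplification with Hidden State:** Amplification by iteration [12], which [1] uses for old updates, requires contractive steps and gives the last client no amplification. Our adversary is a variant of the pan-privacy adversary [13]. Unrestricted repeated intrusions reduce pure pan-privacy to local privacy [14]. We allow any number of intrusions and measure their spacing.

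**Commuting Operations:** The link between commutativity and scalability is due to Clements et al. [15]. Words with partially commuting letters go back to Cartier and Foata [16]. The genealogy of DDML is that of the Moran model, and Section IV-C uses a standard coalescent calculation [17].

## III. Draw and Discard as a System of Commuting Updates

### A. Client-Side Update

A *system* has a state $\sigma$ and a distribution $\mu$ on a countable set of *addresses*. Each address $\alpha$ has a read map $r_\alpha$ and, for each message $y$, a write map $w_{\alpha,y}$. Client $s$ holds data $x_s$.

> **Algorithm 1.** For $s=1,2,\dots$:
> 1. Draw an independent address $A_s\sim\mu$.
> 2. Send $Z_s=r_{A_s}(\sigma_{s-1})$ to client $s$.
> 3. Receive $Y_s\sim R(\cdot\mid x_s,A_s,Z_s)$.
> 4. Set $\sigma_s=w_{A_s,Y_s}(\sigma_{s-1})$.

All spaces are standard Borel. The client rule $R$ is arbitrary, subject to local privacy:

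$$R(\cdot\mid x,\alpha,z)\le B\,R(\cdot\mid x',\alpha,z)\quad\text{for all }x,x',\alpha,z.\tag{1}$$

### B. Server-Side Conflicts

We are given a symmetric *conflict* relation on addresses. Whenever $\alpha$ and $\alpha'$ do not conflict, for all messages $y,y'$,

$$r_\alpha\circ w_{\alpha',y'}=r_\alpha,\qquad w_{\alpha,y}\circ w_{\alpha',y'}=w_{\alpha',y'}\circ w_{\alpha,y}.\tag{2}$$

The system has *conflict probability* $p$ if each address conflicts with a $\mu$-random address with probability at most $p$.

In DDML, an address is a uniform pair $(d,o)\in[k]^2$, where instance $d$ is drawn and instance $o$ is overwritten. Two addresses conflict if $o=o'$, $o=d'$ or $o'=d$. So we may take $p=3/k$.

### C. Properties of Clusters

A *window* is an interval of clients with a fixed starting state. Join two of its clients if their addresses conflict, and call the connected components *clusters*. The *letter* of client $s$ is $(A_s,Z_s,Y_s)$. The *word* of a cluster lists its letters in order, without the client indices. Let $H$ be the multiset of words.

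A function $f$ of the state has *visibility* $\lambda$ if there is a set $\mathcal V$ of addresses with $\mu(\mathcal V)\le\lambda$ such that $f\circ w_{\alpha,y}=f$ for all $\alpha\notin\mathcal V$ and all $y$. Every function has visibility 1. A cluster is *visible* if one of its addresses is in $\mathcal V$.

Reordering writes by (2) gives three facts.

- **(F1)** A client's read is determined by its address and the earlier letters of its cluster. Given the addresses, different clusters therefore produce independent messages.
- **(F2)** The state at the end of the window is a function of $H$.
- **(F3)** The value of $f$ at that state depends only on the words of visible clusters.

**Lemma 1.** *In a window of $m$ clients, let $\nu_\ell=\lambda m(emp)^{\ell-1}$. The expected number of visible clusters of size $\ell$ is at most $\nu_\ell$. Suppose also that the clients carry independent marks, independent of the addresses, and that $\chi(S)\ge0$ depends only on the set $S$ and its marks. Then*

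$$\mathbb E\exp\Big(\sum_{\Gamma\text{ visible}}\chi(\Gamma)\Big)\le\exp\Big(\sum_{\ell\ge1}\nu_\ell\ \operatorname*{avg}_{|S|=\ell}\mathbb E\big[e^{\chi(S)}-1\big]\Big).$$

*Proof.* A union bound over rooted spanning trees shows that a fixed $\ell$-set is connected and has an address in $\mathcal V$ with probability at most $\ell^{\ell-1}\lambda p^{\ell-1}$. Since $\binom m\ell\ell^{\ell-1}\le m^\ell e^{\ell-1}$, the first claim follows.

For the second, expand $\prod_\Gamma\big(1+(e^{\chi(\Gamma)}-1)\big)$. Enlarge the resulting sum to all families of disjoint connected sets that each have an address in $\mathcal V$. Disjoint sets are independent, so each expectation factors. Now drop disjointness and use $1+u\le e^u$. ∎

The next lemma will show that a cluster cannot be located precisely in time. Applying (1) letter by letter would lose a factor exponential in the cluster size. The true loss is only polynomial.

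**Lemma 2.** *Let $2\le\ell\le M$. Draw $s_1<\dots<s_\ell$ from $[M]$ with probability proportional to $\prod_i v_i(s_i)$, where $1\le v_i\le W$. For any $t<t'$,*

$$\Pr[(s_i,s_{i+1})=(t,t')\text{ for some }i]\le \ell^{\kappa}/M^2,\qquad\kappa=16(1+\ln W).$$

*Proof.* The law is at most $W^\ell$ times the uniform law. For $\ell\le3$ this gives the bound $9W^3/M^2$, which suffices.

For $\ell\ge4$ we use induction. Let $b=\lfloor\ell/2\rfloor+1$, so that $3\le b\le3\ell/4$. Every consecutive pair lies among the first $b$ points or among the last $b$. For $u\le1$,

$$\Pr[s_b\le uM]\le W^\ell\tbinom\ell b u^b\le(4W^2u)^b.$$

Integrating gives $\mathbb E[(M/s_b)^2]\le48W^4$.

Given $s_{b+1},\dots,s_\ell$, the first $b$ points have a law of the same form on an interval of length $s_{b+1}-1\ge s_b$. So the pair occurs among them with probability at most $48W^4b^\kappa/M^2$. The last $b$ points are symmetric. Finally, $96W^4(3/4)^\kappa\le1$. ∎

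## IV. Privacy of Commuting Updates

### A. Adversary Modeling

The adversary knows the initial state, the order of the clients, and all data except the target's, which is $x^+$ or $x^-$. It takes any number of snapshots of the entire state, scheduling each when it takes the previous one. It does not otherwise observe addresses or messages. This covers the Internal and Opportunistic Threats of [1].

Number the clients so that the snapshots surrounding the target $t$ are $\sigma_0$ and $\sigma_g$. We call $g$ the *gap* and $a=g-t$ the *age*. Earlier snapshots do not depend on the target's data, and later ones are post-processing. We therefore call the target $(\epsilon,\delta)$-*private* if the two laws of $\sigma_g$ are $(\epsilon,\delta)$-indistinguishable for every $\sigma_0$ and all data.

For fixed $\epsilon_0$ and $\delta=k^{-3}$, the worst-case loss of DDML is as follows, up to powers of $\ln k$.

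| Regime | $g\le k$ | $a\le k\le g$ | $k\le a\le k^2$ | $a\ge k^2$ |
|---|---|---|---|---|
| Privacy loss | $1/\sqrt g$ | $1/\sqrt k$ | $1/\sqrt a$ | $1/k$ |

### B. Privacy against Snapshots

**Theorem 1.** *In a system with conflict probability $p$, let $N=\min\{g,1/p\}$. The target is $(\epsilon,\delta)$-private with*

$$\epsilon=C\tau\left(\sqrt{\frac{(1+\epsilon_0)BL}{N}}+\frac{L^{C(1+\epsilon_0)}}{N}\right),$$

*provided that $\epsilon\le1$.*

The first term dominates once $N\ge L^{C'(1+\epsilon_0)}$, for a larger constant $C'$.

If no nearby client conflicts with the target, the target can trade places with its clones. However, the target may conflict with an immediate neighbor with probability about $p$, which is too large to charge to $\delta$. The main work is to show that the adversary cannot tell when this has happened.

**Reference law.** Let $R_*$ be the average of the rules for $x^+$ and $x^-$. These rules have densities $1\pm\varphi$ with respect to $R_*$, where $\varphi$ has mean zero and $|\varphi|\le\tau$.

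For the rest of this section, $\Pr$ and $\mathbb E$ refer to the process in which the target uses $R_*$. Write $\varphi_s$ for $\varphi$ evaluated at the letter of $s$. The two laws to be compared are

$$P^\pm(E)=\Pr[E]\pm\mathbb E[\varphi_t\mathbf 1_E].\tag{3}$$

The rule of client $s$ has a density $\rho_s\in[1/B,B]$ with respect to $R_*$, and $\rho_t=1$. As in [6], *flag* each $s\ne t$ independently with probability $\beta_s=1/B$. Always flag the target, so $\beta_t=1$. Flagged clients use $R_*$ and the others use the residual rule, which leaves the law of the process unchanged.

For continuous messages, probabilities of histories below mean densities with respect to the process in which everyone uses $R_*$. By (F1), that process is invariant under re-interleaving clusters.

**Parameters.** Fix any $N\le\min\{g,1/p\}$. Let $\kappa=16+32\epsilon_0$, and let $K$ be the least power of two with $K\ge e^{6\kappa}$. Put

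$$h=\Big\lfloor\frac N{100K^3}\Big\rfloor,\qquad m=K^3h,\qquad J=3\log_2K,\qquad L'=L+2J.$$

Then $mp\le1/100$, $J\le C(1+\epsilon_0)$, and $K,B,L'\le L^{C\kappa}$. In Lemmas 3–5 we assume $h\ge32BL'$.

Choose intervals $t\in I_0\subset\dots\subset I_J\subset[g]$ with $|I_j|=2^jh$. Let $T_j$ be the set of flagged clients in $I_j$ that conflict with no other client in $I_j$. A *collision* is the event $\mathcal C=\{t\notin T_0\}$.

**Lemma 3.** *For each $j$, $|T_j|\ge|I_j|/(4B)$ except with probability $e^{-L'}$.*

*Proof.* Let $n=|I_j|$. Reveal the addresses in order. The number of clients that conflict with an earlier one is dominated by $\mathrm{Bin}(n,1/100)$, so it exceeds $n/4$ with probability at most $e^{-n/2}$. Revealing in reverse order gives the same for conflicts with a later client.

Outside these two events, at least $n/2$ clients have no conflict. A Chernoff bound for their flags gives total failure probability at most $3e^{-n/(16B)}\le e^{-L'}$. ∎

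**Lemma 4 (no collision).** *In the window $I_J$, let $f\in[0,1]$ be a function of the final state with visibility $\lambda$. Then*

$$\mathbb E[\varphi_t\mathbf 1_{\mathcal C^c}f]\le C\tau\Big(\sqrt{(1+\epsilon_0)B\lambda L/m}+L^{C\kappa}/m\Big)\mathbb Ef+3e^{-L}.$$

*Proof.* Put $U_j=T_j\setminus T_{j+1}$ for $j<J$, and $U_J=T_J$. For each $s$, the indices $j$ with $s\in T_j$ form an interval. So the $U_j$ are disjoint, and $\mathcal C^c$ is the disjoint union of the events $\{t\in U_j\}$.

Let $\mathrm{vis}(s)$ indicate that the cluster of $s$ is visible. By (F1) and (F3), inserting the factor $\mathrm{vis}(t)$ does not change the expectation.

If $s,t\in T_j$, exchanging their letters preserves the probability of the history, the set $T_j$ and the final state. It exchanges $s$ and $t$ in the conflict graph. Averaging over $s\in T_j$ and summing over $j$ gives

$$\mathbb E[\varphi_t\mathbf 1_{\mathcal C^c}f]=\mathbb E[\Phi f],\qquad \Phi=\sum_{j=0}^J\frac{\mathbf 1\{t\in T_j\}}{|T_j|}\sum_{s\in U_j}\mathrm{vis}(s)\,\varphi_s=:\sum_sc_s\varphi_s.$$

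The coefficients $c_s$ depend only on addresses and flags, and $|\Phi|\le J+1$.

Let $X_j$ count the $s\in U_j\setminus\{t\}$ with $\mathrm{vis}(s)=1$. Let $\chi_j(S)$ count the flagged members of $(S\cap I_j)\setminus\{t\}$, except that $\chi_j(S)=0$ if $j<J$ and $|S\cap I_{j+1}|<2$. Then $X_j\le\sum_{\Gamma\text{ visible}}\chi_j(\Gamma)$.

The average of $\mathbb E\chi_j(S)$ over $\ell$-sets is at most $2\ell^2|I_j|^2/(Bm^2)$, and $e^{\chi_j}-1\le e^\ell\chi_j$. Since $e^2mp<0.08$, Lemma 1 and Markov's inequality give

$$X_j\le C\lambda|I_j|^2/(Bm)+L'$$

except with probability $e^{-L'}$. Failures of these bounds or of Lemma 3 contribute at most $2(J+1)^2e^{-L'}\le2e^{-L}$ to $\mathbb E[\Phi f]$. When none fails,

$$v^2:=\tau^2\sum_sc_s^2\le C\tau^2\Big(\frac{(J+1)B\lambda}{m}+\frac{B^2L'}{h^2}\Big),$$

and also $v^2\le\sum_j1/|T_j|\le1$.

Given addresses and flags, the $\varphi_s$ of flagged clients are martingale differences bounded by $\tau$. Integrating Azuma's inequality gives $\mathbb E(\Phi-v\sqrt{2L})_+\le e^{-L}$ under this conditioning. Substituting $1/h=K^3/m$ finishes the proof. ∎

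For collisions we use the smaller window $I'=I_{2J/3}$, of size $m'=K^2h$.

**Lemma 5 (collision).** *In the window $I'$, let $f\in[0,1]$ be a function of the final state with visibility $\lambda$. Then*

$$\mathbb E[\varphi_t\mathbf 1_{\mathcal C}f]\le\tau\Big(\sqrt{\lambda L/m}+L^{C\kappa}/m\Big)\mathbb Ef+5e^{-L}.$$

*Proof.* Let $\Gamma_t$ be the target's cluster, and let $\Delta\supset\mathcal C$ be the event that it contains another client of $I_0$. Let $T$ be the set of flagged singleton clusters, $M=m'/(4B)$, and $\Omega=\{|T|\ge M\}$. By Lemma 3, $\Pr[\Omega^c]\le e^{-L}$.

Let $N_\ell$ count the clusters of size $\ell$, and $n_\ell$ the visible ones. These counts and $f$ are functions of $H$.

*Step 1: the position of a cluster is spread out.* Let $\mathcal W$ be a set of words of length $\ell\ge2$, and let $N_{\mathcal W}$ count the clusters with word in $\mathcal W$. We claim that every function $F\ge0$ of $H$ satisfies

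$$\mathbb E\big[F\,\mathbf 1\{\text{word of }\Gamma_t\in\mathcal W\}\,\mathbf 1_{\Delta\cap\Omega}\big]\le\frac{h\ell^\kappa}{M^2}\,\mathbb E[F\,N_{\mathcal W}].\tag{4}$$

Record a history as its letters together with $T$, summing out the other flags. Consider pairs consisting of a history and one of its clusters $\Gamma$ with word in $\mathcal W$. Weight each pair by the probability of its history. Put two pairs in the same class if they have the same:

- set $V=\Gamma\cup T$ and letters outside $V$;
- word for $\Gamma$;
- sequence of letters along $T$.

By (F1), each subset $\{s_1<\dots<s_\ell\}\subset V$ is the position of $\Gamma$ in exactly one member of the class. Both $H$ and $|T|$ are constant on the class.

If $\Gamma$ has letters $e_1,\dots,e_\ell$, that member has weight proportional to $\prod_i\rho_{s_i}(e_i)/\beta_{s_i}$. Each factor lies in $[1,B^2]$.

If $\Gamma$ contains $t$ and another client of $I_0$, then $t$ is consecutive in $\Gamma$ with one of at most $h$ clients. Apply Lemma 2 to the ordered set $V$ with $W=B^2$. In a class with $|T|\ge M$, such members carry at most a fraction $h\ell^\kappa/M^2$ of the weight. Summing over classes proves (4).

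*Step 2: cancellation among clusters of equal size.* This step does not use the flags. Condition on the partition of $I'$ into clusters, and write $\Gamma_t=\{s_1<\dots<s_\ell\}$ with $t=s_i$.

Define a function $\psi$ on words of length $\ell$. It equals $\varphi$ of the $i$th letter if the word is visible and its $i$th address conflicts with its $i'$th address for some $i'\ne i$ with $s_{i'}\in I_0$. Otherwise it is zero. By (F1) and (F3),

$$\mathbb E[\varphi_t\mathbf 1_{\mathcal C}f]=\mathbb E[\psi(\Gamma_t)f].$$

The partition determines $\Delta$, and $\psi\equiv0$ outside $\Delta$.

For any address sequence, (1) shows that the message law of another $\ell$-cluster is at least $B^{-\ell}$ times the law obtained with the rules of $s_1,\dots,s_\ell$. So we may independently declare each such cluster a *twin* with probability $B^{-\ell}$. Twins use those rules, and other clusters use the residual law.

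Exchanging the address sequences of two equal-sized clusters preserves their probability and the partition. Hence the words of $\Gamma_t$ and its twins are exchangeable. Against any function of $H$, we may therefore replace $\psi(\Gamma_t)$ by the average $\Psi$ of $\psi$ over $\Gamma_t$ and its twins.

Call $\ell$ *crowded* if $n_\ell>8LB^{2\ell}$. For crowded $\ell$, the average has at least $N_\ell B^{-\ell}/2$ terms, except with probability $e^{-L}$. Given the addresses and twins, its terms are independent, have mean zero and are bounded by $\tau$. All but at most $n_\ell$ of them vanish identically. By Hoeffding's inequality, except with total probability $2e^{-L}$,

$$\Psi\le z_\ell\mathbf 1_\Delta,\qquad z_\ell=\tau B^\ell\sqrt{8Ln_\ell}\big/N_\ell\le\tau.$$

For uncrowded $\ell$, we use $\psi(\Gamma_t)\le\tau\mathbf 1_\Delta\mathbf 1\{\Gamma_t\text{ visible}\}$.

Now apply (4). For crowded sizes take $\mathcal W$ to be all words of length $\ell$, and for uncrowded sizes take the visible ones. For any event $G$ determined by $H$, this gives

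$$\mathbb E[\varphi_t\mathbf 1_{\mathcal C}f]\le\frac{\tau h}{M^2}\,\mathbb E[\Sigma\,\mathbf 1_Gf]+\Pr[G^c]+3e^{-L},\tag{5}$$

where

$$\Sigma=\sum_{\ell\ge2}\ell^\kappa\min\big\{n_\ell,\ B^\ell\sqrt{8Ln_\ell}\big\}.$$

*Step 3: counting clusters.* Let $\Lambda=1+\lambda m'$ and $\ell_*=L+2+\ln\Lambda/\ln K$. In the window $I'$ we have $\nu_\ell\le\Lambda K^{-(\ell-1)}$.

Let $G$ be the event that $n_\ell\le2\nu_\ell+L+\ell$ for all $\ell\ge2$, and $n_\ell=0$ for all $\ell>\ell_*$. The two parts of Lemma 1, with $\chi(S)=\mathbf 1\{|S|=\ell\}$, give $\Pr[G^c]\le2e^{-L}$.

On $G$, either $n_\ell\le4\nu_\ell$ or $n_\ell\le2(L+\ell)$. Therefore

$$\Sigma\le\sum_{\ell\ge2}\ell^\kappa B^\ell\sqrt{32L\nu_\ell}+4\ell_*^{\kappa+2}.$$

Since $\ell^\kappa B^\ell\le e^{2\kappa(\ell-1)}$ and $K\ge e^{6\kappa}$, the sum is at most $\sqrt{L\Lambda}$. Since $\ell_*\le(L+2)\Lambda^{1/\ln K}$, the last term is at most

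$$4(L+2)^{\kappa+2}\Lambda^{1/4}\le2\sqrt\Lambda+2(L+2)^{2\kappa+4}.$$

So $\Sigma\le3\sqrt{L\lambda m}+L^{C\kappa}$ on $G$. Substitute this and $h/M^2=16B^2/(Km)\le1/(3m)$ into (5). ∎

For an event $E$ about $\sigma_g$ and an index $u\ge t$, put

$$f_u(\sigma)=\Pr[E\mid\sigma_u=\sigma,\ A_{u+1},\dots,A_g].$$

**Lemma 6.** *Let $N\le\min\{g,1/p\}$. Suppose that for every $E$ and every $u$ with $t\le u\le\min\{g,\,t+N/100\}$, the function $f_u$ has visibility $\lambda$ except with probability $e^{-L}$. Then the target is $(\epsilon,\delta)$-private with*

$$\epsilon=C\tau\Big(\sqrt{(1+\epsilon_0)B\lambda L/N}+L^{C\kappa}/N\Big),$$

*provided that $\epsilon\le1$.*

*Proof.* With $\eta=\epsilon/3$, we claim that

$$|\mathbb E[\varphi_t\mathbf 1_E]|\le\eta\Pr[E]+10e^{-L}.$$

If $h<32BL'$, then $N\le L^{C\kappa}$ and the claim follows from $|\varphi_t|\le\tau$.

Otherwise $m\ge N/200$. Split the expectation according to $\mathcal C$. For each part, condition on the history before the corresponding window and on the addresses after it. Apply Lemma 4 or 5 to $f_u$, where $u$ is the last client of that window. The additive errors total $(3+5+2)e^{-L}$. Exchanging $x^+$ and $x^-$ gives the other sign.

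By (3), $P^+(E)\le\frac{1+\eta}{1-\eta}P^-(E)+40e^{-L}\le e^\epsilon P^-(E)+\delta$, and symmetrically. ∎

*Proof of Theorem 1.* Apply Lemma 6 with $\lambda=1$. ∎

### C. Privacy as an Update Ages

In DDML, only a few of the instances present at the target's update have descendants much later. The discard step thus lowers the visibility.

**Theorem 2.** *In DDML with any client rule satisfying (1), the target is $(\epsilon,\delta)$-private with*

$$\epsilon=C\tau\left(\sqrt{\frac{(1+\epsilon_0)BL}{\min\{g,\,k+a\}}}+\frac{L^{C(1+\epsilon_0)}}{\min\{g,k\}}\right),$$

*provided that $\epsilon\le1$.*

*Proof.* For $a<k$ this follows from Theorem 1. Let $a\ge k$ and $N=k/3$.

Trace ancestors backwards from $S_g=[k]$. Put $S_{u-1}=(S_u\setminus\{o_u\})\cup\{d_u\}$ if $o_u\in S_u$, and $S_{u-1}=S_u$ otherwise. Then $f_u$ depends only on the instances in $S_u$, so it has visibility $|S_u|/k$.

Going backwards, the size never grows. It drops from $i$ to $i-1$ after an independent geometric time $G_i$ with parameter $p_i=i(i-1)/k^2$.

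Let $z=\lceil8k^2/a+L\rceil$, suppose $z<k$, and put $\theta=z^2/(2k^2)$. For $i>z$ we have $\theta\le p_i/2$, so

$$\mathbb E(1-\theta)^{-G_i}=\frac{p_i}{p_i-\theta}\le e^{2\theta/p_i}.$$

Also $\sum_{i>z}1/p_i\le k^2/z$. For $u\le t+N/100$ we have $g-u\ge a/2$, and so

$$\Pr[|S_u|>z]\le e^{z-\theta a/2}\le e^{-z}\le e^{-L}.$$

This also holds trivially if $z\ge k$. Apply Lemma 6 with $\lambda=\min\{1,z/k\}$, for which $\lambda/N\le C(1/a+L/k^2)$. The part $L/k^2$ is absorbed by the second term. ∎

## V. Attacks and Lower Bounds

### A. Attack Configurations

Our attacks are on DDML. Except where stated, an instance is a string of *entries*, initially empty, and each client appends one entry to the string it draws. An entry contains randomized responses and an independent uniform tag in $[0,1]$. Tags let the adversary recognize copies of an entry, but do not identify its author.

Some entries carry a *sign* $\pm1$. All randomness other than the values of the signs has the same law under $x^+$ and $x^-$. Given that randomness, the signs are independent and fair, except that the target's sign has mean $\pm\theta$.

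We use the following consequence of Montgomery-Smith's theorem [18]. If $\xi_i$ are independent fair signs, $\sum b_i^2=V$, $u\ge1$ and $\max b_i^2\le V/u$, then

$$\Pr\Big[\sum b_i\xi_i\ge c\sqrt{Vu}\Big]\ge ce^{-u/2}.\tag{6}$$

**Lemma 7.** *Suppose that, without using the values of the signs, the adversary can select disjoint sets $U_1,\dots,U_D$ of signed entries with $|U_j|\le Q_j$. Let $\pi_j$ be the probability that the target's entry is in $U_j$, and let $V=\sum\pi_j^2/Q_j$. For $1\le u\le\min\{L,Q_1,\dots,Q_D\}$, put $\gamma=c\theta\sqrt{Vu}$. If $\delta\le c\gamma^2$, the target is not $(\gamma,\delta)$-private.*

*Proof.* Pad $U_j$ to size $Q_j$ with fresh fair signs, and let $\Xi_j$ be the sum of its signs. Let $P_0$ be the law of $(\Xi_j)_j$ when all signs are fair. By symmetry, the two actual laws have densities $1\pm\theta X$ with respect to $P_0$, where $X=\sum\pi_j\Xi_j/Q_j$.

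By (6), the event $E=\{\theta X\ge\gamma\}$ has $P_0(E)\ge c\sqrt\delta$. Since $e^\gamma(1-\gamma)\le1$,

$$P^+(E)-e^\gamma P^-(E)\ge\gamma P_0(E)>\delta.\qquad∎$$

### B. Dependence on Gap and Age

**Theorem 3.** *For each $\epsilon_0$ there are a rule satisfying (1) and a constant $c_0>0$ such that the following holds for all large $k$, all $0\le a<g$ and all $\delta\le k^{-3}$. Let $N=\min\{g,k+a\}$. If the target is $(\epsilon,\delta)$-private, then $\epsilon\ge c_0\max\{N^{-1/2},1/k\}$. If moreover $L\le\min\{N,k^2/N\}$, then $\epsilon\ge c_0\sqrt{L/N}$.*

*Proof.* Let $\theta=\tanh(\epsilon_0/4)$. Each entry holds a sign and an independent $\pm1$ *clock bit*. The client's data specifies their means in $[-\theta,\theta]$, so (1) holds. Give the clock bit mean $-\theta$ for clients $s\le t$ and mean $\theta$ for $s>t$. We apply Lemma 7 with one set $U$ and $u=\min\{L,Q\}$.

If $g\le k$, let $U$ contain all entries in the snapshot, with $Q=g$. The target's instance survives with probability $(1-1/k)^a\ge1/e$. So $V\ge1/(e^2g)$, which gives both claims.

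If $g>k$, let $Q=\lceil k^2/(k+a)\rceil$. From each of the first $Q$ strings, if it is nonempty, select the first entry at which the partial sum of clock bits is smallest. Let $U$ be the set of selected entries.

A $\pm1$ walk with drift $\theta$ stays positive forever with probability $\theta$. Apply this on both sides of the target's entry. Given the addresses, a string that contains this entry selects it with probability at least $\theta^2$.

Two lineages merge within $a$ backward steps with probability at most $2a/k^2$. Among our $Q$ strings, the expected number of ordered pairs with the same ancestor at time $t$, including the diagonal, is therefore at most $3Q$. By Cauchy–Schwarz and Jensen's inequality, the expected number of distinct ancestors is at least $Q/3$.

The position $o_t$ is uniform and independent of these ancestors. Hence $\pi\ge\theta^2Q/(3k)$ and $V\ge\theta^4Q/(9k^2)$. Since $(k+a)/2\le N\le k+a$, both claims follow. ∎

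### C. Dependence on the Local Budget

**Theorem 4.** *Let $k\ge L^{C(1+\epsilon_0)}$, $\delta\le(\tau/k)^3$, $g=k$ and $t=1$. For some rule satisfying (1), $(\epsilon,\delta)$-privacy requires*

$$\epsilon\ge c\tau\sqrt{(1+\epsilon_0)BL/k}.$$

*Proof.* For $\epsilon_0<2$, use the case $g\le k$ of the previous proof, where $\theta\ge\tau/2$.

For $\epsilon_0\ge2$, put $D=\lfloor\epsilon_0/2\rfloor$ and $k_j=k2^{-j}\ge k/\sqrt B$ for $j\in[D]$. Entries use randomized response on $\{+,-,0,1,\dots,D\}$. A client sends its own symbol with probability $B/(B+D+2)\ge1/2$, and each other symbol with probability $1/(B+D+2)$.

The target holds $+$ or $-$, so $\theta=\tau$. Clients in $(k_j,2k_j]$ hold $j$, and the rest hold 0.

Let $U_j'$ be the set of signed entries that have exactly one immediate successor in the snapshot, with that successor's symbol equal to $j$. Then $|U_j'|\le X_j$, where $X_j$ counts the pairs $s'<s$ such that $d_s=o_{s'}$, client $s'$ sends a sign, and client $s$ sends $j$. Separating clients that hold $j$ from those that do not,

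$$\mathbb EX_j\le\frac{(k_j+1)(1+4k_j/B)+(k/B)(1+2k/B)}{k}\le\frac{13k_j^2}{Bk}.$$

Put $Q_j=\lceil512(1+13k_j^2/(Bk))\rceil$, so $Q_j\ge k/B^2\ge L$. Let $U_j=U_j'$ if $|U'_j|\le Q_j$, and $U_j=\emptyset$ otherwise.

Fix a client $s$ holding $j$, and condition on $d_s=o_1$, which has probability $1/k$. This increases $\mathbb EX_j$ by at most 1, so $X_j>Q_j$ has conditional probability at most $1/512$. With conditional probability at least $1/256$, all of the following hold:

- no other client after the target draws $o_1$;
- no client after the target overwrites $o_1$;
- no client after $s$ overwrites $o_s$;
- the target sends a sign and $s$ sends $j$.

In that case the target's entry is in $U'_j$. These events are disjoint for different $s$, so $\pi_j\ge ck_j/k$. Thus $V\ge cDB/k$, and Lemma 7 with $u=L$ applies. ∎

Theorem 1 is therefore optimal in this range, up to an absolute constant.

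### D. Logistic Regression

The rate $1/\sqrt k$ is also attained by the Laplace-noise logistic regression of [1]. Let $\epsilon_0\le1$, with $k$ and $\delta$ as in Theorem 4. Start from zero weights and omit the intercept. Let the target be the last client, with feature vector $e_1$ and label 0 or 1. Give all other clients zero features.

As the dimension grows, normalized squared distances between instances converge to the number of updates separating them. Normalized squared norms converge to their depths. So, with probability tending to one, the coordinates other than the first identify every instance whose pre-image is still stored, together with that pre-image.

Give each such instance the sign of its increment in the first coordinate. There are at most $k$ signs, and the target's is present with probability at least $1-1/k$. As the learning rate tends to zero, the joint law converges in total variation to that of Lemma 7 with $\theta=1-e^{-\epsilon_0/4}$. The final inequality in that lemma's proof is strict. Hence $\epsilon\ge c\epsilon_0\sqrt{L/k}$ for large dimension and small learning rate.

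### E. Comparing to a Shuffler

The second term of Theorem 1 has no counterpart for shuffling. Its exponent must grow linearly with $\epsilon_0$.

**Theorem 5.** *Let $\epsilon_0\ge C$, $k\ge2$, $g=k$ and $t=1$. For some rule satisfying (1), the target is not $(1,\delta)$-private for any $\delta<\exp(-6k^{12/\epsilon_0}\ln k)$.*

*Proof.* Put $W=e^{\epsilon_0/2}$ and $q=\lfloor W^{1/4}/12\rfloor$, so that $q\ge W^{1/8}\ge2$. Let $D=\lfloor\log_qk\rfloor$ and $\ell=2^D\le k^{12/\epsilon_0}$.

Client $s$ holds the *level* $\lceil\log_qs\rceil$. It reports a level in $\{0,\dots,D+1\}$, giving weight $W$ to its own and weight 1 to each other. It also sends a sign, with $\theta=\tanh(\epsilon_0/4)$. This rule satisfies (1).

Let $E$ be the event that the first instance has length $\ell$ and its $i$th reported level is $\lceil\log_2i\rceil$ for every $i$. Tracing backwards shows that each client contributes to this instance independently with probability $1/k$. Hence

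$$\Pr[E]\ge\tfrac14\big(k(D+2)\big)^{-\ell}\ge\tfrac14k^{-3\ell}.$$

Given $E$, the authors $s_1<\dots<s_\ell$ have probability proportional to $W$ raised to the number of reports that match their author's level. We show that $s_1=1$ with high conditional probability.

Take $j=D,\dots,1$ in turn, with $n=2^j$. Suppose that conditioning on the later authors confines the first $n$ to $[M]$, where $M\le q^{j+1}$. This holds for $j=D$. Call a configuration *bad* if $s_{n/2+1}>q^j$, which requires $M>q^j$.

A bad configuration has at most $n/2$ matches. So the bad configurations have total weight at most

$$W^{n/2}\binom Mn\le W^{n/2}\big(2e(q/2)^{j+1}\big)^n.$$

When $M>q^j$, the fully matched configurations have total weight

$$W^n\prod_{i=1}^j\binom{q^i-q^{i-1}}{2^{i-1}}\ge W^n(q/2)^{(j-1)n}.$$

The ratio is at most $\big(eq^2/(2\sqrt W)\big)^n\le100^{-n}$. A configuration that is not bad satisfies the hypothesis for $j-1$.

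At the end, $s_1$ is confined to $[q]$ and differs from 1 with probability at most $q/W$. Altogether, $\Pr[s_1=1\mid E]\ge0.99$.

Given $E$, the first sign is therefore $+$ with probability at least $0.98$ under $x^+$, and at most $0.01$ under $x^-$. So $(1,\delta)$-privacy requires $\delta\ge\Pr[E]/2\ge k^{-6\ell}$. ∎

Conversely, for fixed $\epsilon_0$, large $k$ and $g\ge k$, Theorem 1 gives $(1,\delta)$-privacy with $\delta=\exp(-k^{c/(1+\epsilon_0)})$. This proves the separation stated in Section I.

## VI. Applications

### A. Learning without Discarding

The "Same Instance Replace" strategy of [1] has $p=1/k$. A server that draws two replicas, has a client update their average, and writes the result to both has $p\le4/k$. Theorem 1 gives both designs amplification of order $\sqrt k$ when $g\ge k$. Thus discarding is not needed for this amplification. Its benefit is the further improvement with age in Theorem 2.

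### B. Sharded Logs

Suppose a load balancer appends each private report to one of $k$ logs, chosen uniformly. Then $p=1/k$. Theorem 1 applies even though each log keeps its exact arrival order, and even if the question asked of a client depends on the contents of its log. If the server stores only the multiset of reports from a fixed randomizer, then $p=0$, which is ordinary shuffling.

## VII. Discussion

The bounds are asymptotic, and the constants in our proof are very large. They give no useful numerical guarantee at the deployed value $k=20$ reported in [1].

Condition (1) must hold for the whole update. The feature-level guarantee of [1] gives this after rescaling the noise. Our guarantees are per update.

The state must not store timestamps, since a stored time would identify the target's write. Other clients may reveal their data to the adversary, but not their messages or addresses. We also treat updates as atomic, as in the server algorithm stated in [1]. Overlapping updates and colluding clients remain open.

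The floor of $1/k$ in Theorem 3 is a worst case over all client rules. It does not contradict the continued decay derived in [1] for contractive updates. It shows that some such assumption is necessary for that decay.

## VIII. Conclusions

A low conflict probability, which lets a server scale, also amplifies the local privacy of its clients. For DDML with snapshots at least $k$ updates apart, the amplification factor is of order $\sqrt k$ immediately and grows to order $k$ after $k^2$ updates, up to logarithmic factors. Both rates are optimal for general client rules.
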